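\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Exact Pinwheel Scheduling of Three Tasks with Real Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pinwheel scheduling with real periods, one task is performed each day,
and a task with period $a$ must appear at least $l$ times in any $\ce{la}$
consecutive days, for every $l$. Density at most $\frac56$ is known to
guarantee a schedule. We solve the problem for three tasks at every density.
Outside two regions where a schedule is already known, every schedulable
three-task instance has a schedule that is either one infinite piece or a
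repeated cycle of boundedly many pieces, where in a piece two of the tasks
follow Beatty sequences. It follows that, for three tasks with rational
periods written in binary, schedulability can be decided and a schedule
described in polynomial time, although its cycle may have to be
exponentially long. We also list all unschedulable three-task instances of
density below $\frac{17}{18}$, and prove that finitely many schedules serve
all schedulable three-task instances of density at most $\rho$ if and only
if $\rho<\frac{17}{18}$.
\end{abstract}

\section{Introduction}

The pinwheel scheduling problem of Holte et al.~\cite{HMRTV} asks whether
one machine can keep up with several recurring tasks forever. We study
Kawamura's version with real periods~\cite{Kaw}. An \emph{instance} is a
sequence $A=(a_1,\dots,a_k)$ of real \emph{periods}
$1\le a_1\le\dots\le a_k$, and a \emph{schedule} is a map
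$S\colon\Z\to\{1,\dots,k\}$ naming the task performed on each day. The
schedule is \emph{valid} for $A$ if every task $i$ meets this requirement:
\begin{quote}
for every positive integer $l$, any $\ce{la_i}$ consecutive days include at
least $l$ days $t$ with $S(t)=i$.
\end{quote}
An instance with a valid schedule is \emph{schedulable}. We call $x_i=1/a_i$
the \emph{rate} of task $i$ and $D(A)=\sum_i x_i$ the \emph{density} of $A$.
A periodic schedule repeats a finite word, its \emph{cycle}. For example,
the cycle $1213121$ is valid for $(\frac74,\frac72,7)$, which has density
$1$, whereas $(2,3,a_3)$ is never schedulable.

Fujiwara, Miyagi and Ouchi~\cite{FMO} proved that three tasks are
schedulable whenever $D(A)\le\frac56$, and this bound has since been
established for any number of tasks~\cite{FGOW}. Between $\frac56$ and $1$
the density does not decide the answer. For integer periods and a fixed
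number of tasks, the answer can be read from a finite list of schedules,
called a Pareto surface~\cite{GSW}. The paper~\cite{FMO} closes by asking
for a framework that plays this role for real periods. The difficulty is
present already for three tasks: an instance may need a schedule of its own,
with a cycle exponentially long in the size of the input. Our main theorem
gives an exact solution for three tasks in spite of this.

\begin{theorem}\label{thm:alg}
There is a polynomial-time algorithm that decides whether an instance of
three tasks, with rational periods written in binary, is schedulable. If it
is, the algorithm returns a description of a valid periodic schedule $S$
from which $S(t)$ can be computed in polynomial time for any given $t$.
\end{theorem}

The algorithm rests on a normal form for schedules, which holds for
irrational periods too. Say that task $i$ is \emph{even} on an interval $I$
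of days if it is performed $\fl{|J|x_i}$ or $\ce{|J|x_i}$ times in every
finite subinterval $J$ of $I$. In other words, on $I$ it follows a Beatty
sequence with exactly its own period. An interval is a \emph{piece} if at
least two of the three tasks are even on it. The remaining task takes the
days left over, so a piece of any length is described by a few numbers.

Three tasks are known to be schedulable if $x_1+2x_2\le1$ or
$2x_1+x_3\le1$~\cite{Kaw,FMO}. The normal form covers all other instances.

\begin{theorem}\label{thm:str}
Let $A$ be a schedulable instance of three tasks with real periods such that
\begin{equation}\label{eq:hard}
x_1+2x_2>1\quad\text{and}\quad 2x_1+x_3>1.
\end{equation}
Then $A$ has a valid periodic schedule whose cycle splits into at most
$4000$ pieces, or a valid schedule for which $\Z$ is a single piece. If the
periods are rational, the first alternative holds.
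\end{theorem}

Our last theorem locates the density at which finite lists of schedules stop
working, and makes the answer explicit below it.

\begin{theorem}\label{thm:1718}
Consider instances of three tasks with real periods.

(i) An instance with $D(A)<\frac{17}{18}$ is unschedulable if and only if it
satisfies one of the following:
\[
\begin{array}{ll}
\textup{(O1)} & x_1\ge\frac{h-1}{h+1}\text{ and }x_2\ge\frac1h
                \text{ for some integer }h\ge3;\\[3pt]
\textup{(O2)} & x_1>\frac12,\quad x_2\ge\frac14,\quad x_3\ge\frac16;\\[3pt]
\textup{(O3)} & x_1>\frac12,\quad x_2\ge\frac3{10},\quad x_3\ge\frac18;\\[3pt]
\textup{(O4)} & x_1\ge\frac37,\quad x_2\ge\frac13,\quad x_3>\frac2{11}.
\end{array}
\]

(ii) For each $\rho<\frac{17}{18}$, some finite set of periodic schedules
contains a valid schedule for every schedulable instance with $D(A)\le\rho$.
For $\rho=\frac{17}{18}$, not even a countable set of schedules does so.
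\end{theorem}

These theorems concern three \emph{tasks}. An instance with three distinct
values and repeated periods can be treated as in~\cite{FMO}, by merging $q$
tasks of period $a$ into one of period $a/q$, but this yields only a
sufficient condition. Also, the polynomial in Theorem~\ref{thm:alg} has a
very large degree, which we have not tried to reduce.

\subsection{Previous Results}

\paragraph{Integer periods.}
Density at most $1$ suffices for two distinct periods~\cite{HRTV}, and
density at most $\frac56$ for three~\cite{LL}. Kawamura~\cite{Kaw} proved
the conjecture of Chan and Chin~\cite{CC} that $\frac56$ always suffices.
Deciding schedulability was recently shown to be NP-hard~\cite{KM} and then
PSPACE-complete~\cite{FKM}. G\k{a}sieniec, Smith and Wild~\cite{GSW} showed
that it is fixed-parameter tractable in the number of tasks, because Pareto
surfaces are finite. By Theorem~\ref{thm:1718}(ii), that argument fails for
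three tasks with real periods.

\paragraph{Real periods.}
Kawamura~\cite{Kaw} showed that density at most $1$ suffices for two
distinct real periods, which settles the case of two tasks. The closest work
to ours is~\cite{FMO}. It covers the three-task instances of density
$\frac56$ by six fixed schedules and one Beatty construction, and leaves
open whether finitely many schedules would do. Fujiwara, Gutowski, Ouchi and
Wolff~\cite{FGOW} found such a finite set as part of their computer-assisted
proof of the $\frac56$ bound for any number of tasks. They also report
proofs of that bound by Fetik and by the Nuntiatio Collective. In
Section~\ref{sec:1718} we use the method of~\cite{FMO,FGOW}, which covers a
region of rates by the boxes on which given schedules are valid. We know of
no earlier exact polynomial-time test for three tasks with rational periods.

\paragraph{Other related problems.}
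A schedule in which all three tasks are even is a balanced word. Such words
exist only if two rates are equal or the rates are
$(\frac47,\frac27,\frac17)$~\cite{Tij,AGH}. We do not use this
classification, but its exceptional word reappears in our proof.
Jalan~\cite{Jal} determined the density threshold of the dual covering
problem for three distinct periods. Our algorithm calls the following result
of Woods~\cite{Woo}, which builds on work of Barvinok and Woods~\cite{BW}.
See~\cite[Theorem~1.9]{NP}, where it is stated for the negated sentence.

\begin{theorem}[\cite{Woo}]\label{thm:woods}
Fix $n_1$, $n_2$ and $s$. Given a Boolean combination $\Phi$ of at most $s$
linear inequalities with integer coefficients written in binary, the truth
of $\exists u\in\Z^{n_1}\,\forall v\in\Z^{n_2}\colon\Phi(u,v)$ can be
decided in polynomial time.
\end{theorem}

\section{A Warm-Up: Case of Density Bounded Away from One}

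The main idea is easiest to see when the number of pieces is allowed to
depend on the density. From now on, every instance has three tasks and
density at most $1$, so that $0<x_i<1$.

\begin{theorem}\label{thm:warm}
If $D(A)<1$ and $A$ has a valid periodic schedule, then it has one whose
cycle splits into at most $6\ce{3/(1-D(A))}$ pieces.
\end{theorem}

We read schedules as words over $\{1,2,3\}$. Let $N_i(J)$ count the days of
task $i$ in an interval $J$. Since $\ce{la_i}\le|J|$ means $l\le|J|x_i$, the
requirement for task $i$ is
\begin{equation}\label{eq:count}
N_i(J)>|J|x_i-1\quad\text{for every finite interval }J.
\end{equation}
Evenness says that $\bigl|N_i(J)-|J|x_i\bigr|<1$. A \emph{gap} of task $i$
runs from one of its days to the next, and its \emph{length} is the
difference of the two days. For a task that recurs in both directions of
time, the requirement can also be written as
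\begin{equation}\label{eq:gap}
\text{any $l$ consecutive gaps have total length less than $la_i+1$, that
is, at most $\ce{la_i}$.}
\end{equation}
A \emph{mark} is a day of task $2$ or $3$, and a \emph{step} is the
difference of two successive marks. Put $c=1/(1-x_1)$. It is enough to test
\eqref{eq:count} for task $1$ on intervals that begin and end with a mark,
and there it reads
\begin{equation}\label{eq:step}
\text{any $l$ consecutive steps have sum greater than $lc-1$, that is, at
least $\fl{lc}$.}
\end{equation}
For a periodic schedule let $f_i$ be the fraction of days given to task $i$.
Validity forces $f_i\ge x_i$. Given this inequality,
\eqref{eq:count}--\eqref{eq:step} need to be checked only on stretches
shorter than one cycle (compare~\cite{FGOW}).

Let $S$ be valid, and suppose that $S$ is periodic or $A$ is rational. As in
queueing theory, define the \emph{backlog} of task $i$ after day $t$ by
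\[
b_i(t)=\max_{s\le t}\bigl((t-s)x_i-N_i((s,t])\bigr).
\]
Either assumption ensures that the maximum is attained. Hence
$0\le b_i(t)<1$, and
\begin{equation}\label{eq:rec}
b_i(t)=\max\{0,\ b_i(t-1)+x_i-N_i(\{t\})\}.
\end{equation}
We compare the vectors $b(t)=(b_1(t),b_2(t),b_3(t))$ coordinatewise. The
next lemma is the usual cycle argument for state graphs~\cite{HMRTV}, with
an inequality in place of a repeated state.

\begin{lemma}\label{lem:cut}
If $s<t$ and $b(t)\le b(s)$, then the cycle $S(s+1)\cdots S(t)$ is valid for
$A$.
\end{lemma}
\begin{proof}
Extend $b(s),\dots,b(t-1)$ periodically to a sequence $b'$. For the new
schedule, \eqref{eq:rec} and $b(t)\le b(s)$ give
$x_i-N_i(\{u\})\le b'_i(u)-b'_i(u-1)$ on every day $u$. Summing over
$u\in J$ yields $|J|x_i-N_i(J)<1$.
\end{proof}

For a rational instance $b(t)$ takes finitely many values, so a schedulable
rational instance has a valid periodic schedule. Call a valid periodic
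schedule \emph{shortest} if its cycle length $P$ is least possible. By
Lemma~\ref{lem:cut}, its backlog vectors on days that differ modulo $P$ are
incomparable. Two vectors of length three that agree in two coordinates are
comparable. Therefore
\begin{equation}\label{eq:anti}
\text{in a shortest schedule, any two coordinates of $b(t)$ determine $t$
modulo $P$.}
\end{equation}

Day $t$ is a \emph{reset} of task $i$ if $b_i(t)=0$. This forces $S(t)=i$.
Every task has a reset, since any $s$ attaining the maximum in the
definition of $b_i(t)$ is one. An interval is \emph{quiet} if it contains no
reset of any task.

\begin{lemma}\label{lem:reset}
(i) If $(s,t]$ contains no reset of task $i$, then
$b_i(t)-b_i(s)=(t-s)x_i-N_i((s,t])$, and task $i$ is even on $(s,t]$.

(ii) A gap of task $i$ of length at most $a_i-1$ ends with a reset.

(iii) A gap of task $i$ of length at most $a_i$ that starts with a reset
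ends with a reset.
\end{lemma}
\begin{proof}
For (i), sum \eqref{eq:rec} over each subinterval and use $0\le b_i<1$. A
gap of length $g$ starting on day $s$ ends with backlog
$\max\{0,b_i(s)+gx_i-1\}$. This gives (iii). It also gives (ii), because
$b_i(s)<x_i$ whenever $S(s)=i$.
\end{proof}

A \emph{switch} of \emph{type} $(i,j)$, where $i\ne j$, consists of a reset
$s$ of task $i$ and a reset $t>s$ of task $j$ such that $(s,t)$ is quiet.
Its \emph{length} is $t-s$. Switches are always counted modulo the cycle
length.

\begin{lemma}\label{lem:switch}
A shortest schedule has at most one switch of each type and length. Its
cycle, started on a suitable day, splits into as many pieces as there are
switches.
\end{lemma}
\begin{proof}
At the end $t$ of a switch of type $(i,j)$ and length $n$ we have
$b_j(t)=0$. By Lemma~\ref{lem:reset}(i), $b_i(t)$ is the fractional part of
$nx_i$. So \eqref{eq:anti} proves the first claim. Now cut the schedule just
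before the last day of every switch. All resets between two successive cuts
belong to one task, and the other two tasks are even there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Take a shortest schedule. All tasks are even on a quiet interval, so its
length $n$ satisfies $n<nD(A)+3$. Thus every switch has length at most
$\ce{3/(1-D(A))}$. There are six types, and Lemma~\ref{lem:switch} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:str}}

Near density $1$ the bound on quiet intervals is lost.
Lemma~\ref{lem:switch}, however, only requires that the lengths of switches
take few \emph{values}. The following lemma exploits this.

\begin{lemma}\label{lem:main}
Suppose that $A$ satisfies \eqref{eq:hard} and has a shortest schedule $S$.

(I) If $a_1\le2$, then $S$ has at most $1476$ switches.

(II) If $2<a_1\le a_2\le3$, then $S$ has at most $3936$ switches.

(III) If $a_1>2$, $a_2>3$ and $a_3>4$, then $S$ has at most $152$ switches.

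(IV) If $a_1>2$ and $3<a_2\le a_3\le4$, then $a_1<3$, and either $S$ has at
most $444$ switches, or $A$ has a valid cycle of length less than
$6+6/(3-a_1)$ that splits into at most $13$ pieces.
\end{lemma}

We prepare two tools. For a task with $x_i<\frac12$, put
$\lambda_i=1/(1-2x_i)$, and call day $u$ \emph{critical} for task $i$ if
$b_i(u)\le1/\lambda_i$.

\begin{lemma}\label{lem:crit}
Let $x_i<\frac12$. Day $u$ is critical for task $i$ in each of these cases:
$u$ is a reset of task $i$; task $i$ is performed on neither $u+1$ nor
$u+2$; or $S(u+1)\ne i$ and $u+2$ is a reset of task $i$. If $u\le v$ are
critical for task $i$ and $(u,v]$ contains no reset of task $i$, then
\[
|v-u-m\lambda_i|\le2,\qquad\text{where } m=v-u-2N_i((u,v]).
\]
\end{lemma}
\begin{proof}
The first case is trivial, and in the other two \eqref{eq:rec} gives
$b_i(u)+2x_i\le1$. By Lemma~\ref{lem:reset}(i) we have
$2(b_i(v)-b_i(u))=m-(v-u)/\lambda_i$. The left side has absolute value at
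most $2/\lambda_i$.
\end{proof}

The \emph{excess} of a gap of task $3$ is the number of occurrences of $11$
in it minus the number of occurrences of $22$.

\begin{lemma}\label{lem:excess}
Let $a_1,a_2\le3$. In any valid schedule, each $3$ is the middle letter of
$12312$ or $21321$. Moreover, the following hold for a gap of task $3$ with
length $H$ and excess $k$.

(i) If $k\le0$, then $x_1<\frac{l}{2l+1}$ and $H\ge2l-2$ for some positive
integer $l$.

(ii) If $k\ge1$, then $(1-2x_2)(H+3)>2$. Also $H\ge5$, with equality only if
the gap reads $321123$.

(iii) Over a union of consecutive gaps of task $3$, the total excess differs
from $N_1-N_2$ by at most $1$.
\end{lemma}
\begin{proof}
Any three consecutive days contain both a $1$ and a $2$, which gives the
first claim. Consider the gaps of task $2$ from the last $2$ before the
given gap to the first $2$ after it. Say there are $l$ of them, with total
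length $L\le H+4$. Two of them contain a $3$ and have length $3$, and the
others read $22$, $212$ or $2112$. Hence $L=2l+2+k$. By \eqref{eq:gap} we
have $(L-1)x_2<l$, that is, $(1-2x_2)(L-1)>1+k$. This proves the first
inequality in (ii). The rest of (ii) holds because the word between the two
$3$'s contains $11$ but begins and ends with $12$ or $21$.

The same count for task $1$ gives $2l+2-k\le H+4$ and $(2l+1-k)x_1<l$, which
proves (i). For (iii), delete the $3$'s. This creates no new $11$ or $22$,
and in a binary word the numbers of runs of the two letters differ by at
most one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Since $f_i\ge x_i$ and $f_1+f_2+f_3=1$, condition \eqref{eq:hard} gives
$f_1>f_2>f_3$. We use Lemma~\ref{lem:switch} throughout to bound the number
of switches by the number of their possible types and lengths.

\medskip\noindent\emph{Case (I).}
Here $c\ge2$. Some gap of task $2$ contains a $3$. As $f_2>f_3$, some gap of
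task $3$ contains two $2$'s. So \eqref{eq:gap} and \eqref{eq:step} give
$\ce{a_2}\ge\fl{2c}\ge4$ and $\ce{a_3}\ge\fl{3c}\ge6$. Using
$c<(\fl{2c}+1)/2$ and $c<(\fl{3c}+1)/3$, we obtain
\begin{equation}\label{eq:far}
a_2>\fl{2c}-1>c+\tfrac12,\qquad a_3>\fl{3c}-1>2c+\tfrac13.
\end{equation}
Within a quiet interval $I$, evenness shows that $l$ consecutive steps have
sum less than $lc+1$, and that $l$ consecutive gaps of task $i$ have total
length greater than $la_i-1$. In particular, two gaps of the same task
within $I$ differ in length by at most one. By \eqref{eq:far}, the word
formed by the marks of $I$ contains none of $33$, $22222$ and $(32)^63$.

We claim that $I$ has at most $39$ marks unless $S$ has cycle length $7$.
Suppose that $I$ has at least $40$ marks. Removing at most four from each
end leaves a word $3\,2^{e_1}3\cdots2^{e_k}3$ with at least $32$ letters,
where $1\le e_j\le4$. Then $k\ge7$, so some $e_j\ge2$. Thus $I$ contains a
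gap of task $2$ made of one step, of length at most $\ce c$, and another
made of two steps, of length at least $\fl{2c}$. Hence $\fl{2c}\le\ce c+1$.
This forces $2<c<\frac52$, the two lengths are $3$ and $4$, and $3<a_2<4$.

Consequently every $3$ in the whole of $S$ is the middle letter of $21312$.
Within $I$, a step between two $2$'s equals $3$. Two such steps cannot be
adjacent, since $2c+1<6$. So each $e_j$ is $1$ or $2$, and the corresponding
gap of task $3$ has length $4$ or $7$. These lengths cannot both occur in
$I$, so all $e_j=2$ and $k\ge11$. We have found $77$ consecutive days of $I$
on which the tasks are performed $44$, $22$ and $11$ times. Evenness gives
$x_1>\frac{43}{77}>\frac59$, $x_2>\frac3{11}$ and
$x_3>\frac{10}{77}>\frac18$.

Everywhere in $S$, therefore, four consecutive steps sum to at least $9$,
three consecutive gaps of task $2$ total at most $11$, and a gap of task $3$
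has length at most $8$. Such a gap has at most three steps. The steps on
both sides of every $3$ equal $2$, so the gap must have steps $2,g,2$ with
$g\ge3$. Finally $4+g+4\le11$ gives $g=3$. So $S$ has the cycle $3121121$,
which proves the claim. That cycle has at most $7$ switches, and we may
exclude it.

By \eqref{eq:anti} and Lemma~\ref{lem:cut}, two successive days cannot both
be resets of task $1$, as their backlog vectors would be comparable. So
every reset of task $1$ is immediately followed by a mark. Any $\ce c$
consecutive $1$'s contain a reset. Hence every step is $\fl c$, $\fl c+1$ or
$\fl c+2$.

Given a switch, move each of its ends that is a reset of task $1$ to the
next day. This changes the length by an amount determined by the type. The
new ends are marks that are $l\le40$ steps apart. All of these steps except
the first and the last lie in a quiet interval, so for given $l$ their sum
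takes at most two consecutive values. The sum of all $l$ steps then takes at
most six values. There are at most $6\cdot41\cdot6=1476$ switches.

\medskip\noindent\emph{Case (II).}
Here $\lambda_1\ge\lambda_2\ge3$. We first prove that
\begin{equation}\label{eq:109}
a_3>\tfrac{10}{9}\lambda_2.
\end{equation}
Since $f_1>f_2$, Lemma~\ref{lem:excess}(iii) provides a gap of task $3$ with
positive excess. Put $M=\ce{a_3}$. Lemma~\ref{lem:excess}(ii) gives $M\ge5$
and $2\lambda_2<M+3$. If $M\ge6$, then
$a_3/\lambda_2>2(M-1)/(M+3)\ge\frac{10}9$. If $\frac92<a_3\le5$, then
$a_3/\lambda_2>\frac98$.

Now let $4<a_3\le\frac92$. The gap reads $321123$ and lies inside
$2132112312$. Two consecutive gaps of task $3$ total at most $9$, so the
next gap reads $3123$ or $31213$, and symmetrically for the previous one.
Task $2$ therefore has five consecutive gaps of length $3$. Hence
$a_2>\frac{14}5$, so $\lambda_2<\frac72$ and $a_3/\lambda_2>\frac87$. This
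proves \eqref{eq:109}.

By Lemma~\ref{lem:reset}(ii), a quiet interval contains neither $11$ nor
$22$, so tasks $1$ and $2$ alternate in it. Its length $n$ satisfies
$n\le2N_2+N_3+1<n(2x_2+x_3)+4$. By \eqref{eq:109}, this means
$n<40\lambda_2$.

Consider a switch from $s$ to $t\ge s+3$. One of the days $s,s+1,s+2$
belongs to task $3$. Otherwise, either the task of day $s$ would recur
within two days or the other task would be performed twice in a row, and
Lemma~\ref{lem:reset} would give a reset in $(s,t)$. This $3$ has one
neighbor $1$ and one neighbor $2$. So, by Lemma~\ref{lem:crit}, each
$i\in\{1,2\}$ has a critical day $u_i\in[s-2,s+1]$. If task $i$ has a reset
in $(u_i,s]$, replace $u_i$ by the last such reset.

Day $t-2$ is critical for some $i\in\{1,2\}$. Indeed, either one of these
tasks is absent from the days $t-1$ and $t$, or each appears once and we can
take $i=S(t)$. Applying Lemma~\ref{lem:crit} to $u_i$ and $t-2$ gives
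\[
m\lambda_i-2\le t-s\le m\lambda_i+5
\]
for some integer $m\ge0$. Also
$m\lambda_i<40\lambda_2+3\le41\lambda_i$, so $m\le40$. The range for $m=0$
includes the lengths $1$ and $2$ as well. There are at most
$6\cdot2\cdot41\cdot8=3936$ switches.

\medskip\noindent\emph{Case (III).}
Condition \eqref{eq:hard} gives $a_1<3$ and $a_2<4$. Any four consecutive
days without a $3$ contain $11$, $22$ or $212$, and hence contain a reset by
Lemma~\ref{lem:reset}(ii). If $a_3\ge5$, a gap of task $3$ of length at most
$4$ also ends with a reset. Then a quiet interval has at most one $3$ and at
most seven days, and there are at most $48$ switches.

Let $4<a_3<5$, and write $\sigma_{ij}$ for the number of switches of type
$(i,j)$. A reset of task $3$ is followed by another reset within four days,
by Lemma~\ref{lem:reset}(iii) or by the observation above. So
$\sigma_{31},\sigma_{32}\le4$.

Next take a switch of type $(1,2)$ from $s$ to $t\ge s+4$. We claim that
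$[t-3,t+1]$ contains two adjacent marks. Suppose not. Then
$S(t-1)=S(t+1)=1$. As $t-1$ is not a reset, $S(t-2)\ne1$, and so $S(t-3)=1$.
Since $t$ is a reset of task $2$ and $4x_2>1$, the gap ending at $t$ has
length at most $3$. Thus $S(t-2)=2$. These five days contain no $3$, which
contradicts $a_3<5$.

By the claim, some $v\in[t-4,t-1]$ is critical for task $1$. So is $s$, and
Lemma~\ref{lem:crit} gives $m\lambda_1-1\le t-s\le m\lambda_1+6$, where
$m=v-s-2N_1((s,v])$. Here $m\ge0$, because $\lambda_1>3$. In the quiet
interval $(s,v]$ every gap of task $3$ has length exactly $4$ and reads
$31213$. So this interval consists of copies of $3121$ and at most seven
other days, and $m\le7$. The range for $m=0$ includes the lengths below $4$.
Hence $\sigma_{12}\le64$.

Around the cycle, as many switches enter each task as leave it. Thus
$\sigma_{13}+\sigma_{23}\le8$ and
$\sigma_{21}\le\sigma_{12}+\sigma_{13}\le72$. The total is at most $152$.

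\medskip\noindent\emph{Case (IV).}
Again $a_1<3$ by \eqref{eq:hard}. Put $\varepsilon=a_3-3$ and
$m=\fl{2/\varepsilon}\ge2$. We first prove that
\begin{equation}\label{eq:m}
m(3-a_1)<1.
\end{equation}
Any four consecutive days contain a $2$ and a $3$. So the word between two
successive $1$'s is empty, $2$, $3$, $23$ or $32$. Call the last two
\emph{full}. Since $a_1<3$, not all of these words are full. In the word
formed by the marks, $22$ arises exactly when a full word $32$ is followed
by a full word $23$, and $33$ arises exactly in the opposite situation. As
$f_2>f_3$, the former happens more often. Hence some maximal run of full
words starts with $32$ and ends with $23$.

Let this run have $r$ words and occupy the days $0,\dots,3r$, including the
bounding $1$'s. By \eqref{eq:gap}, $r(3-a_1)<1$. There is no $3$ on day $-2$
or $-1$, since otherwise the days $-2,\dots,1$ would read $3113$ or $1313$.
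Symmetrically, there is none on day $3r+1$ or $3r+2$. So $3r+5$ consecutive
days contain only $r$ days of task $3$. Now \eqref{eq:count} gives
$(r+1)\varepsilon>2$. Thus $r\ge m$, and \eqref{eq:m} follows.

Suppose that $m=2$. Then $x_1<\frac25$ and $x_3<\frac3{11}$. A quiet
interval contains neither $212$ nor $313$, so tasks $2$ and $3$ alternate in
it. Its length satisfies $n\le N_1+2N_3+1<\frac{52}{55}n+4$, that is,
$n\le73$. There are at most $6\cdot74=444$ switches.

Suppose that $m\ge3$. Put $p=\fl{m/2}$ and consider the cycle
\[
(132)^p\,(123)^{m-p}\,12\,(132)^p\,13\,(123)^p\,12 .
\]
Its length is at most $6m+6$, which by \eqref{eq:m} is within the stated
bound. We check \eqref{eq:gap}, using exponents for repetition.
\begin{itemize}
\item Task $1$ has the gaps $3^m,2,3^p,2,3^p,2$. There are $m+2p+3\le3m$ of
them, so $f_1\ge x_1$ by \eqref{eq:m}. A stretch of $l$ gaps that contains
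$j$ gaps of length $2$ has $l\le(j+1)m$. Hence $3l-j<la_1+1$.
\item Task $2$ has one gap of length $2$ and one of length $4$, and all its
other gaps have length $3$. This is valid because $a_2>3$.
\item Task $3$ has the gaps $4,3^{p-1},4,3^{m-p-1},4,3^{2p}$. We have
$(m+1)\varepsilon>2$ and $2p\ge(m+1)/2$, so $(m+1+2p)\varepsilon>3$ and
$f_3\ge x_3$. A stretch of $l$ gaps, shorter than a cycle, that contains
$j\ge1$ gaps of length $4$ has $l\ge(j-1)(m+1)/2$. Hence $3l+j<la_3+1$.
\end{itemize}
Finally, \eqref{eq:m} and $\varepsilon\le2/m$ give
$|x_i-\frac13|<\frac1{9p}$ for $i=1,3$. Every subinterval $J$ of $(132)^p$
or $(123)^p$ has $\bigl|N_i(J)-|J|/3\bigr|\le\frac23$, so tasks $1$ and $3$
are even on these words. The cycle consists of four such words and at most
nine other days, and a single day is always a piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:str}]
For rational $A$, the theorem follows from Lemmas~\ref{lem:switch}
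and~\ref{lem:main}. In general, approximate the irrational rates from below
by rationals. Keep the rational rates unchanged, and preserve the order of
the rates and \eqref{eq:hard}. Each approximating instance is schedulable,
so it has a valid cycle with at most $4000$ pieces. For each fixed $n$, the
numbers $\fl{nx_i}$ and $\ce{nx_i}$ are eventually the same for the
approximations as for $A$. Thus validity and evenness pass to limits.

If the cycle lengths are bounded along a subsequence, then one cycle with
one splitting occurs infinitely often, and it works for $A$. Otherwise,
center each schedule in its longest piece. Pass to a subsequence that
converges day by day and in which this piece always has the same two even
tasks. The limit is valid for $A$, and $\Z$ is a piece of it.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

We start with the instances that have schedules in closed form. The first
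two conditions below are from~\cite{Kaw,FMO}. The third extends the
instances $(2+\varepsilon,3,6)$ and $(2+\varepsilon,\frac{12}5,12)$
of~\cite{FMO} to a continuous family, and is needed only in the next
section.

\begin{lemma}\label{lem:easy}
Each of the following conditions implies that $A$ is schedulable:
\[
\textup{(a)}\ x_1+2x_2\le1;\qquad
\textup{(b)}\ 2x_1+x_3\le1;\qquad
\textup{(c)}\ x_1<\tfrac12\text{ and }x_2+x_3\le\tfrac12 .
\]
The schedule depends only on $x_1$, $x_3$ or $x_2$, respectively, and it is
periodic if that rate is rational. The rates need not be ordered.
\end{lemma}
\begin{proof}
If $\alpha,\beta>1$ and $1/\alpha+1/\beta=1$, then the sets
$\{\ce{j\alpha}-1: j\in\Z\}$ and $\{\fl{j\beta}: j\in\Z\}$ partition $\Z$.
This is Beatty's theorem in the form used in~\cite{FMO}, and it follows from
$\fl{t/\alpha}+\ce{t/\beta}=t$. For (a), take $\alpha=a_1$, give the first
set to task $1$, and let the other tasks alternate on the second. For (b),
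do the same with task $3$ in place of task $1$. Condition \eqref{eq:gap} is
immediate.

For (c), raise $x_3$ to $\frac12-x_2$. Perform task $2$ on the days
$\ce{ja_2}-1$ and task $3$ on the days $\fl{ja_3}$. The map
$t\mapsto\fl{t/2}$ sends these days bijectively to the two sets above, with
$\alpha=a_2/2$ and $\beta=a_3/2$. So each pair $\{2n,2n+1\}$ contains
exactly one of them, and we give its other day to task $1$. Then
$N_1(J)\ge|J|/2-1>|J|x_1-1$ for every nonempty interval $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $x_i=p_i/q_i$. We reject if $D(A)>1$, and use Lemma~\ref{lem:easy} if
\eqref{eq:hard} fails. Otherwise, by Theorem~\ref{thm:str}, it suffices to
search for a valid cycle with $K=4000$ pieces, some possibly empty. We
express this search in the form of Theorem~\ref{thm:woods}.

Let $F_i(t)=N_i((0,t])$, and suppose that task $i$ is even on $(t',t'']$.
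For $t'\le t\le t''$, the numbers $F_i(t)-tx_i$ are multiples of $1/q_i$
that differ by less than $1$. If $r/q_i$ is the largest of them, then
$F_i(t)=\fl{(p_it+r)/q_i}$ throughout this range.

Accordingly, the existential variables are the following integers:
breakpoints $0=t_0\le t_1\le\dots\le t_K=P$ with $P\ge1$, vectors
$n_0=0,n_1,\dots,n_K\in\Z^3$, and, for each piece $j$, a task
$e_j\in\{1,2,3\}$ and phases $r_{j,1},r_{j,2},r_{j,3}$. For $t\in\Z$ and
$v\in\Z^3$, let $\Gamma_j(t,v)$ be the formula
\[
t_{j-1}\le t\le t_j\ \wedge\ v_1+v_2+v_3=t\ \wedge\
\bigwedge_{i=1}^3\bigl(e_j=i\ \vee\ 0\le p_it+r_{j,i}-q_iv_i<q_i\bigr).
\]
We require $\Gamma_j(t_{j-1},n_{j-1})$ and $\Gamma_j(t_j,n_j)$ for all $j$.
Then $\Gamma=\bigvee_j\Gamma_j$ is the graph of a function
$F\colon\{0,\dots,P\}\to\Z^3$. We also require $n_{K,i}\ge Px_i$ for each
$i$. Finally, for all $s,t\in\Z$ and $u,v\in\Z^3$ with $s\le t$,
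$\Gamma(s,u)$ and $\Gamma(t,v)$, we require for each $i$ that
\[
v_i-u_i>(t-s)x_i-1
\quad\text{and}\quad
n_{K,i}-(v_i-u_i)>(P-t+s)x_i-1 .
\]

A valid cycle with at most $K$ pieces meets these requirements. Conversely,
suppose they are met. Taking $t=s+1$ shows that the increments of $F$ are
nonnegative, and they sum to $1$. So $F$ counts the letters of a word of
length $P$. The last two inequalities state \eqref{eq:count} for the
intervals inside this word and for those that wrap around its end. The
inequality $n_{K,i}\ge Px_i$ extends \eqref{eq:count} to longer intervals.
Thus the word is a valid cycle.

After denominators are cleared, we have a sentence with a fixed number of
variables and of linear inequalities. Theorem~\ref{thm:woods} decides it in
polynomial time.

It remains to find a solution. A shortest schedule has $P\le q_1q_2$ by
\eqref{eq:anti}, and the additional cycle in Lemma~\ref{lem:main}(IV) has
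$P<6+6p_1$. In either case we can take $|r_{j,i}|\le q_iP$. So if the
sentence is true, it has a witness of polynomial bit length. We fix the
existential variables one at a time by binary search, adding a bounded
number of inequalities to each query. The witness lets us evaluate $F$, and
hence $S(t)$, in polynomial time.
\end{proof}

Several of the extremal instances in~\cite{FMO} have a period of the form
$a+\varepsilon$, where $a$ itself is too small. We can compute all such
boundary values.

\begin{corollary}
Given two rational periods, one can compute in polynomial time the infimum
of the third periods that complete them to a schedulable instance, or report
that there is none. A finite infimum is rational, and one can also decide in
polynomial time whether it is attained.
\end{corollary}
\begin{proof}
Let $Q$ be the product of the denominators of the two given rates. By
\eqref{eq:anti}, every feasible rational third rate is served by a cycle of
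length at most $Q$. By \eqref{eq:count}, the third rates served by one such
cycle form an interval from $0$ to a fraction with denominator at most $Q$.
There are finitely many such cycles, and lowering a rate preserves validity.
So the set of all feasible third rates is empty or is an interval of this
kind. Test the rate $1/(2Q)$ for emptiness. Then locate the endpoint by
binary search, recover it by continued fractions, and test it.
\end{proof}

\section{Proof of Theorem~\ref{thm:1718}}\label{sec:1718}

The core of the proof is the next lemma. It treats the instances that are
not served by Lemma~\ref{lem:easy} with room to spare.

\begin{lemma}\label{lem:cover}
There is a finite set of periodic schedules that contains a valid schedule
for every instance satisfying none of \textup{(O1)--(O4)} and
\begin{equation}\label{eq:region}
D(A)<\tfrac{17}{18},\qquad x_1-x_2>\tfrac1{18},\qquad
x_2-x_3>\tfrac1{18},\qquad x_1\notin[\tfrac49,\tfrac12).
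\end{equation}
\end{lemma}

We first confirm that the four obstructions are genuine. The first of them
is the real-period form of the familiar instances $(2,3,a)$ and
$(4,5,5,5,a)$; see~\cite{FGOW}.

\begin{lemma}\label{lem:obs}
An instance that satisfies one of \textup{(O1)--(O4)} is unschedulable.
\end{lemma}
\begin{proof}
Suppose that it has a valid schedule. Under (O1), a gap of task $2$ that
contains a $3$ has length at most $h$. So some $h+1$ consecutive days
contain three marks. But they must contain at least $h-1$ days of task $1$.

Under (O2) or (O3), no two marks are adjacent, every $3$ is the middle
letter of $21312$, and $11$ occurs somewhere. A gap of task $3$ containing
$11$ reads $312\,w\,213$, where $w$ contains $11$. Its length is at least
$7$, which rules out (O2). Under (O3) its length is at most $8$, so $w$ is
$11$ or $111$. Then three consecutive gaps of task $2$ total at least
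$4+3+4>\ce{3a_2}$.

Under (O4), Lemma~\ref{lem:excess}(i) can hold only with $l\ge4$. So every
gap of task $3$ has length at least $6$ or reads $321123$. Two gaps of the
latter kind cannot be adjacent, because $12321$ does not occur. Hence any
two consecutive gaps total at least $11$, and $x_3\le\frac2{11}$.
\end{proof}

We describe cycles by their steps. A block $g_1g_2\cdots g_r$ stands for the
word $3\,1^{g_1-1}\,2\,1^{g_2-1}\cdots2\,1^{g_r-1}$, and a cycle is a list
of blocks separated by commas. The gaps of task $3$ are then the sums of the
blocks. The gaps of task $2$ are obtained from the steps by adding together
the two steps at each boundary between blocks, cyclically.

Table~\ref{tab:words} lists $51$ cycles with bounds $X_1,X_2,X_3$. We say
that a cycle \emph{admits} $x_i$ if $x_i\le X_i$, where the inequality must
be strict if the entry carries a minus sign.

\begin{table}[t]
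\centering\footnotesize
\setlength{\arraycolsep}{3pt}
$\begin{array}{rllll|rllll}
\text{No.}&\text{Blocks}&X_1&X_2&X_3&\text{No.}&\text{Blocks}&X_1&X_2&X_3\\ \hline
1&121,22,12,21,22&7/18&1/3^-&3/11^- &27&232,2332&7/12^-&5/17&1/9^-\\
2&22,21,22,221&7/16&3/10^-&1/4^-    &28&22,232&6/11&3/11&1/6^-\\
3&22,22,221&6/13&2/7^-&3/13         &29&22,232,232&5/9^-&5/18&2/13^-\\
4&22,221&4/9&1/3^-&2/9              &30&232,242&7/12^-&4/15&2/15\\
5&22,21,221&5/12&1/3^-&1/4^-        &31&242,2332&3/5^-&3/11^-&1/9^-\\
6&22,221,22,21,221&3/7^-&1/3^-&3/13^-&32&32,22,222&8/15&1/4^-&1/5^-\\
7&22,121,22,131&2/5^-&6/17&4/17     &33&32,222&6/11&1/4^-&2/11\\
8&221,22,131&5/12^-&5/14&3/14       &34&32,232&7/12&1/4^-&1/6^-\\
9&22,131,222,131&3/7^-&7/20&1/5^-   &35&32,232,332&3/5^-&1/4^-&1/7^-\\
10&222,131&4/9^-&4/11&2/11          &36&233&5/8&1/4^-&1/8\\
11&222,131,222,1321&4/9^-&3/8^-&1/6^-&37&2333&7/11&1/4^-&1/11\\
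12&222,1321&4/9^-&5/13&2/13         &38&2343&2/3^-&1/4^-&1/12\\
13&2222,1321&5/11^-&2/5^-&2/15      &39&222,32,22,23&11/20&4/17^-&1/5^-\\
14&222&1/2&1/3^-&1/6                &40&222,32,23&9/16&3/13^-&3/16\\
15&222,2232&8/15&1/3^-&1/8^-        &41&333,242&9/14^-&3/13^-&2/17\\
16&2232&5/9&1/3^-&1/9               &42&33,232&8/13&2/9^-&2/13\\
17&23232&7/12&1/3^-&1/12            &43&243&2/3^-&2/9&1/9\\
18&232332&3/5^-&1/3^-&1/15          &44&33,242&7/11^-&3/14&1/7^-\\
19&2232,2332&4/7^-&4/13^-&2/19      &45&33,233&9/14&1/5^-&1/7^-\\
20&222,222,222,232&13/25&3/10^-&4/25&46&33,243&2/3^-&1/5^-&1/8^-\\
21&222,232&7/13&3/10^-&2/13         &47&343&7/10&1/5^-&1/10\\
22&232,2232&9/16&3/10^-&1/8^-       &48&3443&5/7^-&1/5^-&1/14\\
23&2332&3/5^-&3/10&1/10             &49&33,343&11/16&2/11^-&1/9^-\\
24&22,222&1/2&2/7^-&1/5^-           &50&353&5/7^-&2/11&1/11\\
25&22,222,232&9/17&2/7^-&1/6^-      &51&43,34,343&17/24&3/19^-&1/9^-\\
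26&232&4/7&2/7&1/7                  &&&&&
\end{array}$
\caption{Cycles, written as blocks of steps, and the rates they admit.}
\label{tab:words}
\end{table}

\begin{lemma}\label{lem:table}
Each cycle in Table~\ref{tab:words} is valid whenever it admits all three
rates.
\end{lemma}
\begin{proof}
Let $P$ be the cycle length. If task $i\in\{2,3\}$ has $n$ gaps per cycle,
then by \eqref{eq:gap} it needs $x_i\le n/P$, and $x_i(L-1)<l$ for every sum
$L$ of $l<n$ cyclically consecutive gaps. If there are $n$ steps per cycle,
then by \eqref{eq:step} task $1$ needs $c\le P/n$, and $c<(L+1)/l$ for every
sum $L$ of $l<n$ cyclically consecutive steps. The table records the
resulting bounds.

For example, cycle $42$ is the word $3112113121121$. Its steps are
$3,3,2,3,2$, with least sums $2,5,7,10$ for $l=1,\dots,4$. So task $1$ needs
only $c\le\frac{13}5$, that is, $x_1\le\frac8{13}$. Task $2$ has the gaps
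$5,3,5$, and its binding condition is $9x_2<2$. Task $3$ has the gaps $6,7$,
and its binding condition is $x_3\le\frac2{13}$.
\end{proof}

\begin{table}[t]
\centering\small
$\begin{array}{ll|ll}
\multicolumn{2}{c|}{x_1<4/9}&\multicolumn{2}{c}{1/2\le x_1<5/7}\\
{[y,y')}&\text{Cycles}&{[y,y')}&\text{Cycles}\\ \hline
{[0,2/7)}&1;\,2;\,3
   &{[0,3/19)}&39;\,40;\,34;\,42;\,45;\,46;\,51;\,50\\
{[2/7,3/10)}&1;\,2,\,4
   &{[3/19,2/11)}&39;\,40;\,34;\,42;\,45;\,46;\,49,\,47,\,50\\
{[3/10,1/3)}&1;\,5,\,6,\,4
   &{[2/11,1/5)}&39;\,40;\,34;\,42;\,45;\,46,\,47,\,48\\
{[1/3,7/20)}&7,\,8,\,9\mid10
   &{[1/5,3/14)}&39;\,40;\,34;\,42;\,44,\,43\\
{[7/20,5/14)}&8,\,10
   &{[3/14,2/9)}&39;\,40;\,34;\,42,\,36,\,43\\
{[5/14,4/11)}&10
   &{[2/9,3/13)}&39;\,40;\,34,\,35,\,36,\,41,\,38\\
{[4/11,3/8)}&11
   &{[3/13,4/17)}&39,\,34,\,35,\,36,\,37,\,38\\
{[3/8,5/13)}&12
   &{[4/17,1/4)}&32,\,33,\,34,\,35,\,36,\,37,\,38\\
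{[5/13,2/5)}&13
   &{[1/4,4/15)}&24\mid28,\,29,\,26,\,30,\,31\\
&&{[4/15,3/11)}&24\mid28,\,26,\,27,\,23\\
&&{[3/11,2/7)}&24\mid25,\,26,\,27,\,23\\
&&{[2/7,3/10)}&20,\,21,\,22,\,23\\
&&{[3/10,4/13)}&14\mid15,\,16,\,19,\,17,\,18\\
&&{[4/13,1/3)}&14\mid15,\,16,\,17,\,18
\end{array}$
\caption{The cycles used when $y\le x_2<y'$. The three separators are
explained in the proof of Lemma~\ref{lem:cover}.}
\label{tab:cover}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
From \eqref{eq:region} we get
\begin{equation}\label{eq:cons}
x_1+2x_3<\tfrac89,\qquad 2x_2+x_3<\tfrac89,\qquad x_3<\tfrac7{27}.
\end{equation}

First let $x_1\ge\frac57$. Then $\frac72\le c<9$, and the first inequality
gives $a_3>18c/(9-c)$. Put $g=\fl{2c}\ge7$ and $P=\ce{3c}\ge11$. We use the
single block with steps $\fl{g/2}$, $P-g$, $\ce{g/2}$. Only finitely many
cycles arise in this way. Condition \eqref{eq:step} holds because
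$\fl{g/2}>c-1$, $P-g\ge c$, $g>2c-1$ and $P\ge3c$. Task $2$ has the gaps $g$
and $P-g$, where $P\le\ce{3(g+1)/2}\le2g-2$. This is valid, because the
failure of (O1) for $h=g-1$ gives $x_2<1/(g-1)$. Task $3$ needs $a_3\ge P$.
If $P=11$, then $a_3>\frac{126}{11}>11$. If $P\ge12$, then $c>(P-1)/3$ gives
$a_3>18(P-1)/(28-P)\ge P$.

Now let $x_1<\frac57$. If $x_1<\frac49$, then $x_2<\frac7{18}$. If
$x_1\ge\frac12$, then $x_2<\frac13$, since (O1) fails. So the instance
belongs to a row $[y,y')$ of Table~\ref{tab:cover}. Every cycle in that row
admits $x_2$. The last cycle in the row admits $x_1$. In the right half of
the table this uses the failure of (O1), which gives $x_1<\frac35$ if
$x_2\ge\frac14$, and $x_1<\frac23$ if $x_2\ge\frac15$.

Let $W$ be the first cycle in the row that admits $x_1$. By
Lemma~\ref{lem:table}, it remains to show that $W$ admits $x_3$. In the left
half we have $x_3<\min\{\frac7{27},\frac89-2y\}$, and in the right half we
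have $x_3<\min\{\frac7{36},\frac49-y\}$. The cycle that opens each row
admits all such values. So assume that $W$ has a predecessor $W'$ in the row
and does not admit $x_3$. Then $x_1\ge X_1(W')$ and $x_3\ge X_3(W)$. The
separator between $W'$ and $W$ indicates the contradiction.
\begin{itemize}
\item At a comma, $X_1(W')+y+X_3(W)\ge\frac{17}{18}$, contrary to
\eqref{eq:region}.
\item At a semicolon, $X_1(W')+2X_3(W)\ge\frac89$, contrary to
\eqref{eq:cons}.
\item At a bar, the instance satisfies an obstruction. It is (O4) at
$9\mid10$, (O3) at $14\mid15$, and (O2) at $24\mid25$ and
$24\mid28$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1718}]
Let $\rho=\frac{17}{18}-\delta$ with $\delta>0$, and fix an integer
$Q\ge1/\delta$. Consider an instance with $D(A)\le\rho$ that satisfies none
of (O1)--(O4). Suppose that $x_1+2x_2\le1-\delta$, or
$2x_1+x_3\le1-\delta$, or both $x_1<\frac12$ and
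$x_2+x_3\le\frac12-\delta$. Then we may round the relevant rate up to a
multiple of $1/Q$ and still apply Lemma~\ref{lem:easy}. Finitely many
periodic schedules serve all these instances.

If all three conditions fail, then comparing each with
$D(A)\le\frac{17}{18}-\delta$ yields \eqref{eq:region}, and
Lemma~\ref{lem:cover} applies. Together with Lemma~\ref{lem:obs}, this
proves (i) and the first claim of (ii).

For the second claim, consider the instances with rates
\[
\bigl(\tfrac49,\ y,\ \tfrac12-y\bigr),\qquad \tfrac13\le y\le\tfrac5{14}.
\]
They have density $\frac{17}{18}$ and are schedulable by
Lemma~\ref{lem:easy}(c). Take any valid schedule for one of them. A gap of
task $3$ with excess at most $0$ would have $l\ge5$ in
Lemma~\ref{lem:excess}(i), and hence length at least $8$. But $a_3\le7$, so
every gap has excess at least $1$. Let $J$ be any interval that starts just
after a $3$ and ends with a $3$. Lemma~\ref{lem:excess}(iii) gives
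$N_1(J)-N_2(J)\ge N_3(J)-1$, that is, $N_2(J)+N_3(J)\le(|J|+1)/2$. With
\eqref{eq:count} we obtain
\[
|J|y-1<N_2(J)<|J|y+\tfrac32 .
\]
So task $2$ has limiting frequency exactly $y$. No schedule is valid for two
different values of $y$.
\end{proof}

For rational $y$, the same inequalities show that every valid cycle has
length divisible by the denominator of $y$. Thus the output in
Theorem~\ref{thm:alg} cannot be the cycle written out in full. For
irrational $y$ there is no valid periodic schedule, so the second
alternative in Theorem~\ref{thm:str} cannot be dropped.

\section{Future Work}

The constant $4000$ comes from rough counting, and we expect the true value
to be much smaller. Determining it might lead to a practical algorithm based
on continued fractions, and to an explicit classification above density
$\frac{17}{18}$.

With four tasks, a switch fixes two of the four backlogs. This no longer
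makes two backlog vectors comparable, so Lemma~\ref{lem:switch} does not
carry over. We do not know whether four tasks with rational periods can be
decided in polynomial time. We also leave open the exact complexity for
three distinct periods with arbitrary multiplicities.

\end{document}
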